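# Counterfactual Identification with Arbitrary Background Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactuals are not determined by observational data, and the usual remedies restrict the hidden background variable or the way it enters the mechanism. One such remedy assumes categorical latent classes that are clusterable and do not confound the treatment. We show that, for a continuous treatment and smooth individual response curves, all three assumptions can be replaced by a property of the observed distribution. For analytic curves and a scalar outcome, counterfactuals are identifiable under hidden confounding if and only if the conditional outcome law is singular. In any outcome dimension, if the outcomes lie in balls of total radius $\ell$, the counterfactual error at distance $h$ from the factual dose is, in probability, at most of order
$$h\ell+h\ell^{1-1/s}L^{1/s}+Lh^s,$$
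where $L$ bounds the $s$-th derivative of the curves. This order is optimal for all $h,\ell,L$. As a consequence, the validation error of a clustering model certifies its counterfactuals, provided that its clusters are balanced across doses.

## 1 Introduction

A patient received dose $t$ and responded with outcome $y$. What would the same patient have shown at dose $t'$? The data reveal one point on each patient's response curve, and many populations of curves produce the same points. Some assumption is needed to link the points together.

De Brouwer [5] proposed a geometric one. Suppose that patients fall into finitely many hidden classes, that the classes are clusterable at every dose, and that there is no hidden confounding. Each class can then be followed continuously from $t$ to $t'$, and counterfactuals are recovered up to the spread within a class. That work closes by asking which other assumptions allow recovery with a controlled error. The question matters because real classes cross and overlap, heterogeneity need not be discrete, and an unobserved disease stage usually influences the dose.

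In this work, we answer the question without modelling the background variable. What controls the counterfactual error is the amount of room that the observed outcomes occupy. Two families of curves that pass through the same observations with different slopes must sweep out area. We prove that they must also do so when they are tangent and differ only in a higher derivative. Outcomes that occupy little area therefore determine the derivatives of each individual's curve, however the curves are entangled.

**Contributions**

- We characterize identifiability for analytic scalar responses under hidden confounding. Observations in the singular part of the data distribution determine the whole individual curve. The others are compatible with any individual effect (Result 3.1).
- We determine the optimal order of the counterfactual error under finite smoothness. The constants do not depend on the outcome dimension or on the background variable (Results 3.2 and 3.3).
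- We turn this bound into a finite-sample certificate for fitted clustering models (Result 3.4).
- The proofs rest on a new inequality for the overlap of two families of plane curves, which allows tangency of any fixed order and has no loss in the scale (Theorem A.2).

## 2 Background

### 2.1 Problem Setup: Response Curves

We observe covariates $X$, a treatment $T\in[0,1]$ and an outcome $Y=f(X,T,U)\in\mathbb R^d$. The covariates and the background variable $U$ take values in arbitrary standard Borel spaces. The variables $X,T,U$ may all be dependent, and $f$ need not be invertible or monotone in $U$. The *response curve* of an individual is
$$\gamma(t)=f(X,t,U),\qquad\text{so that } Y=\gamma(T).$$

For counterfactual purposes, a *model* is a joint law of $(X,T,\gamma)$. Every such law comes from a structural causal model with $U=\gamma$. The *observed law* $\mu$ is the law of $(X,T,Y)$. The counterfactual distribution at $t'$ is the law of $\gamma(t')$ given $(X,T,Y)$.

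**Definition 1 (Identifiability).** Counterfactuals are identifiable from $\mu$ in a class of models if all models of the class with observed law $\mu$ have the same counterfactual distributions, $\mu$-almost everywhere.

### 2.2 General Non-identifiability

Smoothness alone does not suffice, even in a randomized trial. If $U$ is a uniform angle independent of $T$, the curves $\cos U$ and $\cos(U+t)$ give the same observed law and different counterfactuals.

Categorical heterogeneity alone does not suffice either. Two equally likely $C^\infty$ curves can merge on an interval and then separate. The data do not show which incoming branch continues as which outgoing branch.

### 2.3 Assumptions for Counterfactual Identifiability

**Assumption 1 (Continuous treatment).** Given $(X,\gamma)$, the treatment $T$ has a density. In quantitative statements, this density is at most $\Gamma$.

It is enough that this holds given $(X,U)$. The dose may depend on the entire response curve, and no lower bound on the density is required.

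**Assumption 2 (Smoothness).** For an integer $s\ge2$, the curve $\gamma$ is $C^s$ and $\mathbb E\int_0^1\|\gamma^{(s)}(t)\|^2dt\le L^2$.

Lower derivatives are unrestricted. Polynomial curves of degree less than $s$, with any law of coefficients, have $L=0$. We call a model *analytic* if it satisfies Assumption 1, with no bound $\Gamma$, and almost every curve is real analytic on $[0,1]$.

The remaining ingredient concerns only the observed law.

**Definition 2 (Cover).** A cover is a sequence of open balls in $\mathbb R^d$ with measurable centres $y_i(x,t)$ and radii $\delta_i(x,t)\ge0$. Its *length* is
$$\ell=\mathbb E\int_0^1\sum_i\delta_i(X,t)\,dt .$$
It has *resolution* $\eta\ge0$ if every nonzero radius is at least $\eta$. The outcome is *covered* if $\|Y-y_i(X,T)\|<\delta_i(X,T)$ for some $i$.

The balls may overlap, and they need not move continuously with $(x,t)$.

## 3 Methods

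### 3.1 Identifiability and Reconstruction Error

Let $d=1$. By the Lebesgue decomposition, there is a Borel set $\mathcal N$, null for $P_X\otimes dt\otimes dy$, outside which $\mu$ has a density with respect to that measure. Under Assumption 1, $\mu(\mathcal N)=1$ exactly when the law of $Y$ given $(X,T)$ is almost surely singular with respect to Lebesgue measure.

**Result 3.1 (Exact identifiability).** *Let $\mu$ be the observed law of an analytic model with scalar outcome.*

*(a) There is a measurable map $\Phi$, depending only on $\mu$, such that every analytic model with observed law $\mu$ has $\gamma=\Phi(X,T,Y)$ almost surely on $\{(X,T,Y)\in\mathcal N\}$.*

*(b) For every analytic function $b$, some analytic model with observed law $\mu$ has $\gamma(t')=Y+b(t')-b(T)$ for all $t'$ on $\{(X,T,Y)\notin\mathcal N\}$.*

*Hence counterfactuals are identifiable among analytic models if and only if the law of $Y$ given $(X,T)$ is almost surely singular.*

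For $d>1$, part (a) applies to each coordinate of $Y$ and to each analytic feature of $Y$. In particular, all counterfactuals are identifiable when the conditional outcome law is carried by a set of zero one-dimensional Hausdorff measure. The cosine example shows that this fails at dimension one.

Noisy outcomes are not singular, so we need a quantitative version. Given a candidate curve $\tilde\gamma$, we predict the counterfactual at $t'$ by $Y+\tilde\gamma(t')-\tilde\gamma(T)$. The error over doses within $h$ of the factual one is
$$e(h)=\sup_{t'\in[0,1],\ |t'-T|\le h}\big\|\gamma(t')-Y-\tilde\gamma(t')+\tilde\gamma(T)\big\| .$$
Define
$$\omega(h)=h\ell+h\,\ell^{1-1/s}L^{1/s}+Lh^s,\qquad c_s=\frac1{(s-1)^3+(s-1)} .$$

**Result 3.2 (Error bound).** *Let $(X,T,\gamma,\tilde\gamma)$ have any joint law under which $\gamma$ and $\tilde\gamma$ each satisfy Assumptions 1 and 2. Take a cover of length $\ell\in(0,\infty)$ and resolution $\eta$. For all $h\in(0,1]$ and $M\ge1$,*
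$$\mathbb P\big(e(h)>M\omega(h),\ \ Y\text{ is covered},\ \ \|Y-\tilde\gamma(T)\|\le\eta\big)\le C_s\,\Gamma\,M^{-c_s},$$
*where $C_s$ depends only on $s$.*

In the main application, a second model satisfies the assumptions and reproduces $\mu$, and $\tilde\gamma$ is drawn from its posterior given $(X,T,Y)$. Then $\tilde\gamma(T)=Y$ and we take $\eta=0$. So every such model has counterfactual error of order at most $\omega(h)$ on covered outcomes, even if its latent structure is wrong. A positive $\eta$ allows for imperfect fit.

The function $\omega$ is the bound that the Landau–Kolmogorov inequality gives for curves confined to a single tube of width $\ell$. Result 3.2 says that the bound survives when the tube is broken into arbitrarily many pieces and individuals move between them.

**Result 3.3 (Optimality).** *For each $s\ge2$ there is $c>0$ with the following property. For all $\ell>0$, $L\ge0$ and $h\in(0,1]$, there is a scalar model such that:*

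- *$T$ is uniform and independent of $\gamma$, there are no covariates, and Assumption 2 holds;*
- *$Y$ is almost surely covered by a cover of length at most $\ell$;*
- *every $\tilde\gamma$ that is conditionally independent of $\gamma$ given $(T,Y)$ has $\mathbb P(e(h)\ge c\,\omega(h))\ge c$.*

The lower bound applies even to a predictor that knows the model. All proofs are in Appendix A.

### 3.2 Certifying a Fitted Model

The CFQP method of [5] fits curves $m_1,\dots,m_K$ and assigns each observation to the nearest one. We consider any fitted curves with $\int_0^1\|\partial_t^sm_i(x,t)\|^2dt\le L^2$ for all $i,x$, and any assignment rule $\hat Z$, possibly randomized. We put $\tilde\gamma=m_{\hat Z}(X,\cdot)$. The rule is *balanced* if the density of $T$ given $(X,\hat Z)$ is at most $\Gamma$. This means that no fitted curve is used only on a narrow range of doses.

**Result 3.4 (Certificate).** *Let the true model satisfy Assumptions 1 and 2, and fix $\delta>0$.*

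*(a) For a balanced rule and all $h\in(0,1]$, $M\ge1$,*
$$\mathbb P\big(e(h)>M(K\delta+Lh^s)\big)\le\mathbb P\big(\|Y-m_{\hat Z}(X,T)\|\ge\delta\big)+C_s\Gamma M^{-c_s}.$$

*(b) Suppose that there are no covariates and that $\gamma$ and the $m_i$ are $L_1$-Lipschitz. Balance is not assumed. Split $[0,1]$ into $n$ equal bins. In an independent validation sample of size $N$, let $\hat p_{ib}$ be the fraction assigned to curve $i$ with dose in bin $b$. Let $\hat p$ be the fraction with residual at least $\delta$. Put*
$$\lambda=\frac2N\log\frac{nK+1}\zeta,\qquad\hat\Gamma=n\sum_{i=1}^K\big(2\max_b\hat p_{ib}+\lambda\big).$$
*With probability at least $1-\zeta$ over the sample, a new individual satisfies, for all $h\in(0,1]$ and $M\ge1$,*
$$\mathbb P\Big(e(h)>M\big(K\delta+\tfrac{KL_1}n+L(h+\tfrac1n)^s\big)\Big)\le2\hat p+\lambda+C_s\max(\Gamma,\hat\Gamma)\,M^{-c_s}.$$

The true model need not have any classes, and the fitted curves need not optimize any objective.

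## 4 Related Work

Multivariate counterfactuals are not identifiable in general [13]. Positive results assume monotone or bijective mechanisms [12], optimal transport structure [15], or bijective mechanisms with informative covariates [4]. Categorical latent variables have been handled through clusterability [2, 5] and through proxies [16]. Smoothness has been used for partial identification, both of average effects [10, 20] and of counterfactuals [11]. Our starting point is the observation in [5] that concentrated outcomes can be followed along a continuous treatment. We require smooth individual curves, whereas [5] requires only continuous class moments.

In geometric measure theory, a model satisfying Assumption 1 is an *Alberti representation* of the law of $(T,Y)$. That a singular planar measure determines the *first* derivative of its curves goes back to Alberti [1]. Bate and Orponen [3] give a quantitative first-order version. De Philippis et al. [6] prove a qualitative absolute continuity theorem in Carnot groups. Applied to jet spaces, it suggests the agreement of higher derivatives behind Result 3.1(a), but it gives no rates.

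Kakeya-type estimates for tangent curves are due to Wolff [18], Pramanik, Yang and Zahl [14], and Zahl [19]; see also [7]. The estimates in [14, 18, 19] have sharp exponents but lose a factor $\delta^{-\varepsilon}$ at scale $\delta$. They therefore do not reach general singular measures or covers with arbitrarily small radii. Theorem A.2 has a smaller exponent and no such loss. We take from [19] the use of tangency rectangles and the induction on the order of tangency. Our tangency count combines induction on scales in the manner of Guth [8] with local entropy averages [9].

## 5 Examples

**Categorical background variables.** Suppose that there are $K$ classes and that the mean distance from $Y$ to its class mean is at most $\delta$. Balls of radius $\delta/\varepsilon$ form a cover of length $K\delta/\varepsilon$ that misses probability at most $\varepsilon$. The error is thus of order at most $K\delta+Lh^s$ in probability, without clusterability or ignorability. The factor $K$ is necessary: binning $V$ in the first construction of Section A.6 gives a $K$-class model with $\delta$ of order $\ell/K$.

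**Continuous background variables.** A Besicovitch set of measure zero carries a population of straight lines with uniformly distributed slopes. Individual effects then have a density. Result 3.1 nevertheless recovers each effect from one observation.

**Balance is needed.** Let $\gamma\equiv0$ and $m_i(t)=\delta\,(Kt-i+\frac12)^{s-1}$ for $1\le i\le K$. The nearest-curve rule has residuals below $\delta$, and $L=0$. Yet $e(1)$ is of order $K^{s-1}\delta$, because each curve is used on an interval of length $1/K$.

**Polynomial tails are unavoidable.** Let $T$ be uniform, let $\gamma$ be $0$ or $t^{s-1}$ according to an independent fair coin, and let $\tilde\gamma$ be the other curve. For small $\lambda$, use one ball of radius $\eta=2\lambda^{s-1}$ around $0$ when $t\le\lambda$. Then $\omega(1)=2\lambda^s$, while $e(1)\ge\frac12$ on a covered event of probability $\lambda$. So $c_s$ cannot be replaced by an exponent above $1/s$, and $c_2=\frac12$ is optimal.

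## 6 Conclusion

With a continuous treatment and smooth responses, concentration of the observed outcomes controls counterfactual error, whatever the background variable is. Categorical classes are one way to produce this concentration.

The results have limits. The bound is useful only when $\ell$ is small, and we have not optimized $C_s$. The converse in Result 3.1 concerns scalar outcomes and allows confounded models. An exact characterization for vector outcomes remains open, as does the best tail exponent for $s\ge3$.

**Potential negative societal impacts.** The constants $\Gamma$ and $L$ cannot be verified from factual data. The guarantees can fail if the dose is a deterministic function of the patient's state or if responses have thresholds.

## Appendix A. Proofs of the Results

We first count tangencies between two families of scalar curves (A.1). We deduce that their overlap is spread over the plane (A.2, A.3). The four results follow (A.4–A.7).

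A *population* is a finite Borel measure $A$ on real curves over $[0,1]$, with total mass $|A|$. For two curves we write $D=\gamma-\tilde\gamma$. The area of a planar set $E$ is $|E|$. For $k\ge1$, put
$$n_k=k^3+k,\qquad 2q_k=\frac{n_k}{n_k-1}.$$

We use two classical facts [17, Ch. VIII]. For $k\ge2$ and $p=1+1/k^2$, van der Corput's lemma and the Hardy–Littlewood–Sobolev inequality give
$$\Big|\int_0^1e^{i(\xi_1t+\dots+\xi_kt^k)}dt\Big|\le C_k|\xi|^{-1/k},\qquad\int_{\mathbb R^k}|\hat F(\xi)|^2|\xi|^{-1/k}d\xi\le C_k\|F\|_{2/p}^2. \tag{1}$$

### A.1 Counting Tangencies

Fix $k\ge2$ and $R\ge1$. In this section all curves satisfy $|\gamma^{(k)}|\le R$. Let $\Lambda\ge6$ be an integer, to be chosen later, and let $\tau_j=\Lambda^{-j}$. **Constants $C,C_i$ in this section depend only on $k$ and $R$, and not on $\Lambda$.**

For an interval $I$, put $\|\varphi\|_I=\max_{0\le i<k}|I|^{i-k}\sup_I|\varphi^{(i)}|$. Taylor's formula gives, for any $t\in I$,
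$$\|\varphi\|_I\le3\max_{0\le i<k}|I|^{i-k}|\varphi^{(i)}(t)|+\sup_I|\varphi^{(k)}|. \tag{2}$$

**Cells.** A *cell* of level $j$ is a pair $v=(I_v,P_v)$. Here $I_v=[t_v,t_v+\tau_j]\subset[0,1]$ with $t_v\in\tau_j\mathbb Z$, and $P_v$ is a polynomial of degree less than $k$ with $P_v^{(i)}(t_v)\in\tau_j^{k-i}\mathbb Z$ for $0\le i<k$. A curve *belongs* to $v$ if
$$\|\gamma-P_v\|_{I_v}\le C_0:=3R+6 .$$
Over a given interval, a curve belongs to at most $(2C_0+1)^k$ cells.

The *parent* of a cell $w$ of level $j+1$ is the cell $v$ of level $j$ with $I_v\supset I_w$ obtained by rounding the derivatives of $P_w$ at $t_v$ down to the grid. If $\gamma$ belongs to $w$, then (2) gives
$$\|\gamma-P_v\|_{I_v}\le\|\gamma-P_w\|_{I_v}+\|P_w-P_v\|_{I_v}\le(3C_0/\Lambda+R)+3\le C_0 .$$
So $\gamma$ belongs to every ancestor of $w$. We write $u\preceq v$ if $u$ equals or descends from $v$.

For populations $A,B$ and a cell $v$ of level $j$, put
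$$\alpha(v)=\tau_jA\{\gamma\text{ belongs to }v\},\qquad\beta(v)=\tau_jB\{\gamma\text{ belongs to }v\},\qquad m(v)=\sqrt{\alpha(v)\beta(v)}.$$
The preceding observations and Cauchy–Schwarz give, for $J\ge j$,
$$\sum_{v\text{ of level }j}m(v)\le C\sqrt{|A||B|},\qquad\sum_{u\preceq v,\ u\text{ of level }J}m(u)\le C\,m(v). \tag{3}$$

**Lemma A.1.** *There are $\Lambda$ and $C'$, depending only on $k,R$, with the following property. Let $a,b\in[-R,R]$ with $|a-b|\ge\frac12$. Let $A,B$ be carried by bounded subsets of $C^k[0,1]$, with $|\gamma^{(k)}-a|\le\Lambda^{-k}$ for the curves of $A$ and $|\gamma^{(k)}-b|\le\Lambda^{-k}$ for those of $B$. Then, with $q=q_k$, for all $J\ge0$,*
$$\sum_{v\text{ of level }J}m(v)^{2q}\le C'\,\tau_J^{(k+3/2)(2q-1)}\,(|A||B|)^q .$$

*Proof.* Put $p=1+1/k^2$ and $Q=1+k(k+1)/2$. Note that $Q\ge k+2$.

**Step 1: one scale.** For a cell $w$ of level $j+1$, let $o(w)$ be the sum of $m(u)$ over its descendants $u$ of level $j+k$. We claim that every cell $v$ of level $j$ satisfies
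$$\sum_{w\text{ child of }v}o(w)^p\le C\Lambda^{-Q(p-1)}m(v)^p. \tag{4}$$

Restrict $A,B$ to the curves that belong to $v$. Apply $\varphi\mapsto\tau_j^{-k}(\varphi-P_v)(t_v+\tau_j\,\cdot)$ to all curves and cells. This preserves $k$-th derivatives and membership, and divides $m$ by $\tau_j$. So we may assume that $I_v=[0,1]$ and $m(v)^2=|A||B|$. The cells $u$ now have intervals of length $\varepsilon=\Lambda^{-k}$. For the children $w$ over a given interval, the vectors $(P_w^{(i)}(t_w))_{i<k}$ are distinct points of a translate of the lattice $\prod_{i<k}\Lambda^{i-k}\mathbb Z$.

Identify polynomials of degree less than $k$ with $\mathbb R^k$ through their derivatives at $0$. Passing to derivatives at another point of $[0,1]$ is a linear map of determinant one, bounded together with its inverse. Let $\mathcal J_t\gamma$ be the Taylor polynomial of $\gamma$ of degree $k-1$ at $t$. Let $\psi(t)$ be $\mathcal J_t$ applied to $z\mapsto z^k/k!$. Its coordinates are $-(-t)^{k-i}/(k-i)!$ for $0\le i<k$. The curves of $A$ satisfy
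$$|\mathcal J_t\gamma-\mathcal J_0\gamma-a\psi(t)|\le C\varepsilon, \tag{5}$$
and those of $B$ satisfy the same bound with $b$. For a large constant $C_1$, define
$$F(P)=\varepsilon^{-k}A\{|\mathcal J_0\gamma-P|\le C_1\varepsilon\},\qquad G(P)=\varepsilon^{-k}B\{|\mathcal J_0\gamma-P|\le C_1\varepsilon\},$$
$$\Psi(t,P)=\sqrt{F(P-a\psi(t))\,G(P-b\psi(t))}.$$
Then $\|F\|_1\le C|A|$ and $\|G\|_1\le C|B|$.

Cut $[0,1]\times\mathbb R^k$ into cubes $S=I\times S'$ of side $\varepsilon$. Assign $u$ to the cube with $I=I_u$ and $P_u\in S'$. If $\gamma$ belongs to a cell assigned to $S$, then $|\mathcal J_t\gamma-P|\le C\varepsilon$ for all $(t,P)\in S$. By (5),
$$\sum_{u\text{ assigned to }S}\alpha(u)\le C\varepsilon^{k+1}F(P-a\psi(t))\qquad\text{for all }(t,P)\in S,$$
and likewise for $\beta$. Cauchy–Schwarz gives $\sum_{u\text{ assigned to }S}m(u)\le C\int_S\Psi$.

If $u\preceq w$ and $m(u)>0$, some curve belongs to both cells. Every $(t,P)$ in the cube of $u$ then satisfies
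$$|(P-P_w)^{(i)}(t)|\le C\varepsilon+C_0\Lambda^{i-k}\le C\Lambda^{i-k}\qquad(0\le i<k).$$
By (2), this cube lies in $w^*=I_w\times\{P:\|P-P_w\|_{I_w}\le C_2\}$. Hence $o(w)\le C\int_{w^*}\Psi$. The sets $w^*$ have volume at most $C\Lambda^{-Q}$ and overlap at most $C$ times. Hölder's inequality gives
$$\sum_wo(w)^p\le C\Lambda^{-Q(p-1)}\int\Psi^p .$$

Let $\sigma$ be the image of $dt$ under $(a-b)\psi$. By Plancherel, Cauchy–Schwarz and (1),
$$\int\Psi^p=\langle F^{p/2}*\sigma,\,G^{p/2}\rangle\le C\|F^{p/2}\|_{2/p}\|G^{p/2}\|_{2/p}\le C(|A||B|)^{p/2}.$$
This proves (4).

**Step 2: all scales.** Return to the original populations and normalize $|A|=|B|=1$. Let $\Sigma$ be the sum in the lemma, which has finitely many nonzero terms. By (3), we may assume $J\ge k$. We may also assume $\Sigma>0$.

Draw a cell $V_J$ of level $J$ with probability $m(V_J)^{2q}/\Sigma$. Let $V_j$ be its ancestor of level $j$, let $H_j$ be the Shannon entropy of $V_j$, and put
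$$\Delta_j=-H_j-\mathbb E\log m(V_j).$$
The definition of $V_J$ gives
$$\log\Sigma=H_J+2q\,\mathbb E\log m(V_J)=-(2q-1)H_J-2q\Delta_J. \tag{6}$$

We use Gibbs' inequality $H(W)+\mathbb E\log g(W)\le\log\sum_wg(w)$ and its conditional form. Together with (3), they give
$$-C\le\Delta_j\le\Delta_J+C\qquad(0\le j\le J). \tag{7}$$
For $j\le J-k$, apply Gibbs' inequality to $V_{j+k}$ given $V_{j+1}$. Then apply it to $V_{j+1}$ given $V_j$, using (4). This yields
$$-\Delta_{j+k}-H_{j+1}\le\mathbb E\log o(V_{j+1}),$$
$$H_{j+1}-H_j+p\,\mathbb E\log o(V_{j+1})\le C-Q(p-1)\log\Lambda-p(\Delta_j+H_j).$$
Since $p/(p-1)=k^2+1$, the two inequalities combine to
$$H_{j+1}-H_j\ge Q\log\Lambda-C_3-(k^2+1)(\Delta_{j+k}-\Delta_j).$$

Now fix $\Lambda$ with $\frac12\log\Lambda\ge C_3$, and sum over $0\le j\le J-k$. The differences of $\Delta$ telescope to
$$\sum_{i=0}^{k-1}(\Delta_{J-i}-\Delta_i)\le k\Delta_J+C,$$
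by (7). Since $H_0\ge0$ and $H_j$ is nondecreasing,
$$H_J\ge(J-k+1)(k+\tfrac32)\log\Lambda-n_k\Delta_J-C .$$
Insert this into (6). The terms in $\Delta_J$ cancel, because $(2q-1)n_k=2q$. What remains is the claimed bound. ∎

### A.2 The Overlap Inequality

Let $\mathcal C_k(R)$ be the set of $C^k$ curves with $|\gamma^{(j)}|\le R$ for $0\le j\le k$ and
$$|\gamma^{(k)}(t)-\gamma^{(k)}(t')|\le R|t-t'|^{1/2}.$$
A population is *diffuse* if, for each $t$, its image under $\gamma\mapsto(\gamma(t),\gamma'(t))$ is absolutely continuous. Restrictions and the rescalings used below preserve this property.

For diffuse $A$, disintegrate $dt\otimes A$ over the point $(t,\gamma(t))$ with respect to $dt\,dy$. This gives finite measures $A_{t,y}$ on the curves through $(t,y)$. Their masses $\rho_A(t,y)$ form the density of $(t,\gamma(t))$. For diffuse $A,B$, define
$$\Pi_k(t,y)=(A_{t,y}\otimes B_{t,y})\Big\{\max_{1\le j\le k}|D^{(j)}(t)|\ge1\Big\},\qquad\Pi_0=0 .$$

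**Theorem A.2.** *Let $k\ge1$, $R\ge1$ and $\frac12<q\le q_k$. Diffuse populations $A,B$ on $\mathcal C_k(R)$ satisfy*
$$\iint\Pi_k^q\,dt\,dy\le C(k,R,q)\,(|A||B|)^q .$$

*Proof.* We induct on $k$. The function $\Pi_k$ vanishes outside $[0,1]\times[-R,R]$, so by Hölder's inequality it suffices to treat $q=q_k$. Note that $q_k\le1$ and that $q_k$ decreases with $k$.

**Localization.** Put $\kappa=1/8$ if $k=1$. Otherwise put $\kappa=\Lambda^{-k}$, with $\Lambda$ from Lemma A.1. Split $[0,1]$ into boundedly many equal intervals $I$ with $R|I|^{1/2}\le\kappa/2$. For each $I$, split $A$ into boundedly many pieces $A'$ on which $\sup_I|\gamma^{(k)}-a|\le\kappa$ for some $a\in[-R,R]$. Split $B$ into pieces $B'$ with centres $b$ in the same way.

A pair with $|D^{(k)}(t)|\ge1$ comes from pieces with $|a-b|\ge\frac34$. So on $I\times\mathbb R$,
$$\Pi_k\le\Pi_{k-1}+\sum_{|a-b|\ge3/4}\rho_{A'}\rho_{B'} .$$
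The function $x\mapsto x^q$ is subadditive, and the induction hypothesis handles $\Pi_{k-1}$. It remains to bound $\iint_{I\times\mathbb R}(\rho_{A'}\rho_{B'})^q$ for one pair of pieces.

**The case $k=1$.** Here $q=1$, and every pair has $|D'|\ge\frac12$ throughout $I$. Lebesgue differentiation and Fatou's lemma give
$$\iint_{I\times\mathbb R}\rho_{A'}\rho_{B'}\le\liminf_{\varepsilon\to0}\frac1{2\varepsilon}\iint\big|\{t\in I:|D(t)|\le\varepsilon\}\big|\,dA'\,dB'\le2|A'||B'| .$$

**The case $k\ge2$.** Rescale $I$ to $[0,1]$ and multiply the curves by $|I|^{-k}$. This preserves $k$-th derivatives and costs only constants. Rename the pieces $A,B$. They satisfy the hypotheses of Lemma A.1 and lie in $\mathcal C_{k-1}(R')$ for some $R'=R'(k,R)$.

For two curves through $(t,y)$, put
$$\theta=\max_{1\le j<k}|D^{(j)}(t)|^{1/(k-j)} .$$
By diffuseness, pairs with $\theta=0$ have measure zero for almost every $(t,y)$. Pairs with $\theta\ge1$ are counted by $\Pi_{k-1}$, now formed from the rescaled pieces.

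Suppose that $\tau_{J+1}\le\theta<\tau_J$. Take an interval of level $J$ containing $t$, and round the derivatives of $\gamma$ at its left endpoint to obtain a cell $v$. By (2), $\|\gamma-P_v\|_{I_v}\le3+R$ and $\|D\|_{I_v}\le3+2R$. So both curves belong to $v$. It follows that
$$\rho_A\rho_B\le\Pi_{k-1}+\sum_{J\ge0}\ \sum_{v\text{ of level }J}\Pi^v, \tag{8}$$
where
$$\Pi^v(t,y)=\mathbf 1_{I_v}(t)\,(A_{t,y}\otimes B_{t,y})\{\text{both curves belong to }v,\ \theta\ge\tau_{J+1}\}.$$

The map $\gamma\mapsto\Lambda^k\tau_J^{-k}(\gamma-P_v)(t_v+\tau_J\,\cdot)$ sends the curves belonging to $v$ into $\mathcal C_{k-1}(\Lambda^kC_0)$. A pair with $\theta\ge\tau_{J+1}$ becomes a pair whose derivatives of some order $1\le j<k$ differ by at least $1$. Densities in the old coordinates are $\Lambda^k\tau_J^{-k}$ times the new ones. The old area element is $\Lambda^{-k}\tau_J^{k+1}$ times the new one. The induction hypothesis therefore gives
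$$\iint(\Pi^v)^q\le C\,\tau_J^{k+1-2qk}\Big(\frac{m(v)}{\tau_J}\Big)^{2q}=C\,\tau_J^{-(k+1)(2q-1)}m(v)^{2q}.$$

By Lemma A.1, the sum over cells of level $J$ is at most $C\tau_J^{(2q-1)/2}(|A||B|)^q$. This is summable in $J$. Raising (8) to the power $q$ and integrating completes the induction. ∎

### A.3 Coupled Curves

A *pairing* of $A$ and $B$ is a finite measure $\pi$ on triples $(t,\gamma,\tilde\gamma)$ with $\gamma(t)=\tilde\gamma(t)$, whose $(t,\gamma)$ and $(t,\tilde\gamma)$ marginals are at most $dt\otimes A$ and $dt\otimes B$. The populations need not be diffuse. Below, $E\subset[0,1]\times\mathbb R$ is any Borel set.

**Lemma A.3.** *If $A,B$ are carried by $\mathcal C_k(R)$, every pairing satisfies*
$$\pi\Big\{(t,\gamma(t))\in E,\ \max_{1\le j\le k}|D^{(j)}(t)|\ge1\Big\}\le C(k,R)\,|E|^{1/n_k}(|A|+|B|).$$

*Proof.* Restrict $\pi$ to the triples where the maximum is at least $1$. By outer regularity, we may assume that $E$ is open. Add to both curves the same independent affine function, with coefficients uniform in $[-\varepsilon,\varepsilon]^2$ and $\varepsilon\le1$. This leaves $D$ unchanged and gives a pairing of diffuse populations on $\mathcal C_k(R+2)$. We still call them $A,B$.

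Partition the range of $(\gamma'(t),\dots,\gamma^{(k)}(t))$ into boundedly many cubes of side $\frac14$. The vectors of two paired curves fall in cubes $S,S'$ at sup-norm distance at least $\frac12$. For the part of the pairing with given $S,S'$, the point $(t,\gamma(t))$ has density at most
$$\min\big(A_{t,y}\{\text{vector in }S\},\ B_{t,y}\{\text{vector in }S'\}\big)\le\Pi(t,y)^{1/2},$$
where $\Pi$ is defined like $\Pi_k$ with threshold $\frac12$.

Theorem A.2, applied to the doubled curves, bounds the $L^{2q_k}$ norm of this density by $C\sqrt{|A||B|}$. Since $1-1/(2q_k)=1/n_k$, Hölder's inequality proves the claim for the perturbed pairing. As $E$ is open, Fatou's lemma lets $\varepsilon\to0$. ∎

**Lemma A.4.** *Let $r>0$. If $A,B$ are carried by $C^{k+1}$ curves with $\|\gamma^{(k+1)}\|_{L^2}\le r$, every pairing satisfies*
$$\pi\Big\{(t,\gamma(t))\in E,\ \sup_{[0,1]}|D'|>5r\Big\}\le C_k\,(|E|/r)^{1/n_k}(|A|+|B|).$$

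*Proof.* Let $D_*=\max_{1\le j\le k}|D^{(j)}(t)|$. Since $D(t)=0$, Taylor's formula bounds $D,D',\dots,D^{(k)}$ by $3D_*+2r$ on $[0,1]$. So the event forces $D_*>r$.

Fix $r'=2^ir$ with $i\ge0$, and consider the triples with $r'\le D_*<2r'$. The vectors $(\gamma^{(j)}(0))_{0\le j\le k}$ of the two curves are within $8r'$ of each other in sup norm. Partition $\mathbb R^{k+1}$ into cubes of side $r'$. For each cube, restrict $A$ to the curves whose vector lies in it, and restrict $B$ to those whose vector is within $9r'$ of its centre.

Let $P$ be the polynomial of degree at most $k$ whose vector is the centre. The map $\gamma\mapsto(\gamma-P)/r'$ sends both restricted populations into $\mathcal C_k(28)$, and it divides the area of $E$ by $r'$. Apply Lemma A.3 and sum over cubes. Each curve is used boundedly often, so the total is at most $C_k(|E|/r')^{1/n_k}(|A|+|B|)$. Finally, sum over $i$. ∎

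### A.4 Proof of Result 3.1

**(a)** Take two analytic models with observed law $\mu$. Couple them so that they share $(X,T,Y)$ and their curves $\gamma,\tilde\gamma$ are conditionally independent given it. Condition on $X=x$. For almost every $x$, the section $\mathcal N_x$ has area zero.

For integers $k,n\ge1$, restrict the law of $(T,\gamma,\tilde\gamma)$ to the event on which:

- both conditional treatment densities, evaluated at $T$, are at most $n$;
- all derivatives of both curves up to order $k+1$ are bounded by $n$;
- $\max_{1\le j\le k}|D^{(j)}(T)|\ge1/n$.

After multiplying the curves by $n$, this is a pairing of populations on $\mathcal C_k(n^2)$. By Lemma A.3, it gives zero mass to $\{(T,Y)\in\mathcal N_x\}$.

Take the union over $k$ and $n$. Almost surely on $\{(X,T,Y)\in\mathcal N\}$, the function $D$ and all its derivatives vanish at $T$. Analyticity gives $\gamma=\tilde\gamma$. Two independent variables that are almost surely equal are the same constant. So for $\mu$-almost every point of $\mathcal N$, both posteriors are the same point mass. Fixing the first model defines $\Phi$.

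**(b)** Start from one model. Set $\tilde\gamma=\gamma$ if $(X,T,Y)\in\mathcal N$, and $\tilde\gamma=Y-b(T)+b(\cdot)$ otherwise. The curves are analytic and the observed law is unchanged.

It remains to check Assumption 1. On the first event, the law of $(X,\tilde\gamma,T)$ is absolutely continuous with respect to $\mathrm{Law}(X,\gamma)\otimes dt$. On the second, $(X,Y-b(T),T)$ has a density with respect to $P_X\otimes dy\otimes dt$, and $\tilde\gamma$ is an injective function of $Y-b(T)$. The sum of the two parts is thus absolutely continuous with respect to the product of a $\sigma$-finite measure and $dt$. Hence $T$ has a density given $(X,\tilde\gamma)$.

If $\mu(\mathcal N)<1$, the choices $b(t)=0$ and $b(t)=t$ give different counterfactual distributions. With (a), this proves the equivalence. ∎

### A.5 Proof of Result 3.2

We use the assumptions only through the following consequence, for $\gamma$ and likewise for $\tilde\gamma$. There are probability measures $P_x$ on $C^s$ curves such that
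$$\mathrm{Law}(T,\gamma\mid X=x)\le\Gamma\,dt\otimes P_x,\qquad\mathbb E\int\|\gamma^{(s)}\|_{L^2}^2\,dP_X\le L^2. \tag{9}$$

Put $k=s-1$, so that $c_s=1/n_k$. Fix $\bar h\in[h,1]$ and $r>0$. Let $\mathcal B$ be the event that $Y$ is covered, $\|D(T)\|\le\eta$, and $\|D'(t^*)\|>20r/\bar h$ for some $t^*$ within $\bar h$ of $T$. We will show that
$$\mathbb P(\mathcal B)\le C_s\Gamma\big[(\ell/r)^{c_s}+(L\bar h^s/r)^2\big]. \tag{10}$$

**Reduction to one dimension.** Let $g$ be an independent standard Gaussian vector in $\mathbb R^d$. Fix an outcome in $\mathcal B$, a point $t^*$ as above, and a ball $i$ containing $Y$. With probability at least $1-\frac15-\frac19-\frac19>\frac12$ over $g$,
$$|g\cdot D'(t^*)|>5r/\bar h,\qquad|g\cdot(Y-y_i)|\le3\delta_i,\qquad|g\cdot D(T)|\le3\eta .$$
Let $\mathcal B'$ be the event that these inequalities hold for some $t^*$ within $\bar h$ of $T$ and some $i$ with $\delta_i>0$. Then $\mathbb P(\mathcal B)\le2\mathbb P(\mathcal B')$.

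**Making the curves meet.** Let $\xi$ be independent and uniform on $[-3\eta,3\eta]$, with $\xi=0$ if $\eta=0$. Put
$$\varphi=g\cdot\gamma+\xi,\qquad\tilde\varphi=g\cdot\tilde\gamma+\xi+g\cdot D(T).$$
Then $\varphi(T)=\tilde\varphi(T)$. On $\mathcal B'$, the law of the shift $\xi+g\cdot D(T)$ given $(X,T,\gamma,\tilde\gamma,g)$ is at most twice the law of $2\xi$.

Condition on $(X,g)$. By (9), the law of $(T,\varphi,\tilde\varphi)$ restricted to $\mathcal B'$ is a pairing of
$$A=\Gamma\,\mathrm{Law}(g\cdot\gamma+\xi),\qquad B=2\Gamma\,\mathrm{Law}(g\cdot\tilde\gamma+2\xi),$$
where the curves are drawn from $P_X$ and $\tilde P_X$. Nonzero radii are at least $\eta$. So on $\mathcal B'$, the point $(T,\varphi(T))$ lies in
$$E=\{(t,z):|z-g\cdot y_i(X,t)|\le6\delta_i(X,t)\text{ for some }i\},\qquad\text{and}\quad\mathbb E|E|\le12\ell .$$

**Windows.** Split $[0,1]$ into $\lceil1/\bar h\rceil$ equal intervals $I$. For each one, choose a window $W\subset[0,1]$ of length $h'=\min(3\bar h,1)$ that contains all doses within $\bar h$ of $I$. These windows have bounded overlap.

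Restrict the pairing to $T\in I$ and rescale $W$ to $[0,1]$. The populations are multiplied by $h'$, and the area of $E_I=E\cap(I\times\mathbb R)$ is divided by $h'$. The derivative of the difference of the two curves exceeds $5r$ in absolute value somewhere. The squared $L^2$ norm of the $s$-th derivative of a curve becomes $(h')^{2s-1}\int_W|\varphi^{(s)}|^2$.

By Markov's inequality, the triples for which this quantity exceeds $r^2$ for either curve have mass at most
$$\frac{|I|\,(h')^{2s-1}}{r^2}\int\!\!\int_W|\varphi^{(s)}|^2\,dt\;d(A+B).$$
Sum over $I$ and average over $(X,g)$, using $\mathbb E|g\cdot z|^2=\|z\|^2$. The result is at most $C_s\Gamma(L\bar h^s/r)^2$.

By Lemma A.4, the remaining triples have mass at most
$$C_s\Gamma\sum_Ih'\Big(\frac{|E_I|}{h'r}\Big)^{c_s}\le C_s'\,\Gamma\Big(\frac{|E|}r\Big)^{c_s}.$$
Here we used concavity and $h'\lceil1/\bar h\rceil\le6$. Jensen's inequality over $(X,g)$ completes the proof of (10).

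**Choice of scale.** Let $\bar h$ be the point of $[h,1]$ nearest to $(\ell/L)^{1/s}$, with $\bar h=1$ if $L=0$. In each of the cases $\bar h=1$, $h<\bar h<1$ and $\bar h=h$,
$$(h/\bar h)(\ell+L\bar h^s)\le2\omega(h).$$
Take $r=M(\ell+L\bar h^s)/40$, so that $20rh/\bar h\le M\omega(h)$. Since $e(h)\le h\sup_{|t-T|\le h}\|D'(t)\|$, the event in Result 3.2 is contained in $\mathcal B$. The bound (10) finishes the proof. ∎

### A.6 Proof of Result 3.3

Let $T$ be uniform on $[0,1]$, let $Z$ be a uniform sign, and let $V$ be uniform on $[-2,2]$, all independent. It suffices to attain the largest of the three terms of $\omega(h)$.

For the first two terms, take $\gamma(t)=\frac\ell4(V+Z\varphi(t))$ with $|\varphi|\le1$. One ball of radius $\ell$ covers $Y$. Given $T$, the event $|Y|\le\ell/4$ has probability $\frac12$. On this event, $Z$ is uniform given $(T,Y)$. For any dose $t'$ chosen as a function of $T$, every prediction then errs by at least $\frac\ell4|\varphi(t')-\varphi(T)|$ with conditional probability at least $\frac12$. Choose $t'=T\pm h/2$ in $[0,1]$.

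*If $h\ell$ is largest,* take $\varphi(t)=t$. Then $\gamma^{(s)}=0$, and the error is at least $h\ell/8$.

*If the middle term is largest,* then $\bar h=(\ell/L)^{1/s}$ lies in $[h,1]$. Take $\varphi(t)=\sin(t/\bar h)$, so that $|\gamma^{(s)}|\le L$. With probability at least $1/(4\pi)$, we have $T/\bar h\in[0,\frac14]+\pi\mathbb Z$. In that case $|\varphi'|\ge1/(2\bar h)$ between $T$ and $t'$. The error is at least $h\ell/(16\bar h)$, which is one sixteenth of the middle term.

*If $Lh^s$ is largest,* fix a smooth 1-periodic function $\chi$ that vanishes on $[0,\frac12]$, with $\chi(\frac34)>0$ and $|\chi^{(s)}|\le1$. Take $\gamma(t)=ZLh^s\chi(t/h)$. Given $T$, the outcome has at most two values, so it has covers of arbitrarily small length. With probability at least $\frac12$, we have $T/h\in[0,\frac12]+\mathbb Z$. Then $Y=0$ and $Z$ is uniform given $(T,Y)$. Some $t'\in[0,1]$ within $h$ of $T$ has $t'/h\in\frac34+\mathbb Z$. At that dose, the error is at least $Lh^s\chi(\frac34)$ with conditional probability at least $\frac12$. ∎

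### A.7 Proof of Result 3.4

The middle term of $\omega$ equals $\ell^{1-1/s}(Lh^s)^{1/s}$. Hence $\omega(h)\le2(\ell+Lh^s)$. Constant factors in $M$ are absorbed into $C_s$.

**(a)** Balance gives Assumption 1 for $\tilde\gamma$. Apply Result 3.2 to the $K$ balls of radius $\eta=\delta$ centred at $m_i(x,t)$.

**(b)** For a frequency $\hat\vartheta$ with mean $\vartheta$, the Chernoff bound gives $\vartheta\le\hat\vartheta+\sqrt{\vartheta\lambda}$, except with probability $e^{-N\lambda/2}=\zeta/(nK+1)$. This implies $\vartheta\le2\hat\vartheta+\lambda$. With probability at least $1-\zeta$, this holds for all $nK+1$ frequencies. Assume that it does.

Let $T'$ be drawn uniformly from the bin containing $T$. Its density given $\gamma$ is still at most $\Gamma$. If $p_{ib}$ is the mean of $\hat p_{ib}$, the law of $(T',\tilde\gamma)$ is at most $dt\otimes A$, where $A$ puts mass $n\max_bp_{ib}$ on the curve $m_i$. Since $|A|\le\hat\Gamma$, condition (9) holds for both curves with treatment $T'$ and constant $\max(\Gamma,\hat\Gamma)$.

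If the residual at $T$ is below $\delta$, the residual at $T'$ is below $\eta=\delta+2L_1/n$. Apply Section A.5 with treatment $T'$, balls of radius $\eta$ around the $m_i$, and horizon $\min(h+1/n,1)$. The identity
$$D(t')-D(T)=[D(t')-D(T')]-[D(T)-D(T')]$$
shows that $e(h)$ is at most twice the error bounded there. Finally, the residual at $T$ is at least $\delta$ with probability at most $2\hat p+\lambda$. ∎
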